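\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgd}{\textup{\texttt{SGD}}}
\newcommand{\csgd}{\textup{\texttt{c-SGD}}}

\title{Exact Long-Term Tail Decay of (Clipped) SGD:\\
A Full Large Deviations Principle for the Best Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
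\maketitle

\begin{abstract}
How likely is it that a long run of \sgd{} never reaches an approximate stationary point? Existing answers for non-convex costs are bounds over a class of problems. We determine the exponent of this probability for each individual problem, by proving a full large deviations principle for the smallest squared gradient norm along the run. We assume smooth stochastic gradients and a condition that prevents escape to infinity, and we do not need bounded gradients. For \sgd{} with bounded or sub-Gaussian noise that has a density, the decay rate is $t$. The rate function is the Ma\~n\'e critical value of a Hamiltonian given by the noise law. If the noise has full support, it is the same for all step-sizes of order $t^{-\theta}$, $0<\theta<1$. For clipped \sgd{} with an increasing threshold $\gamma_t$ and noise of tail index $\kappa>1$, the decay rate is $(\kappa-1)\sum_{k\le t}\log(1+\gamma_k)/\gamma_k$, and the rate function is purely geometric. We obtain closed forms in several cases. We also show that keeping the iterate still, the mechanism behind the known lower bound, can overestimate the exponent by an arbitrarily large factor.
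\end{abstract}

\section{Introduction}

Consider minimizing a smooth non-convex cost $f:\R^d\to\R$ by stochastic gradient descent (\sgd) or its clipped variant (\csgd), with iterates $x_1,x_2,\ldots$ A run has failed at time $t$ and threshold $\epsilon$ if
\[
F_t:=\min_{k\le t}\|\nabla f(x_k)\|^2>\epsilon .
\]
When a model is trained once, and for very many iterations, the relevant guarantee is the decay of $\Prob(F_t>\epsilon)$ as $t\to\infty$ with $\epsilon$ fixed.

\citet{armacki2026} studied this probability for costs with bounded gradients. They proved large deviations upper bounds with decay rate $t/\log t$ for \sgd{} under bounded noise, and $t^{4(p-1)/(3p-2)}$, up to logarithms, for \csgd{} under noise with a bounded $p$-th moment. They also built one instance on which the probability is at least $2^{1-t}$, because the noise can cancel the gradient at every step. They left two problems open: to prove a full large deviations principle (LDP), with matching decay rate and rate function, and to remove the gradient bound for \csgd.

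A full LDP is a statement about one stochastic process. A worst-case bound, however sharp, does not provide it, since a given instance need not be the worst one. This leads to the following question.

\begin{center}
\emph{For a given non-convex cost and a given noise law, what is the exact exponent\\ of the probability of failure, and which features of the problem determine it?}
\end{center}

We answer it for both methods. To fail, a run must stay for a very long time in the region where the gradient is large, and the noise pays a price for each departure from the gradient flow. The exponent turns out to be the smallest long-run average price of a trajectory in that region. Table~\ref{tab} summarizes the decay rates.

\begin{table}[t]
\centering\small
\caption{Long-term tail decay of $F_t$ under the schedules of \citet{armacki2026}. The assumptions on the cost and the oracle differ between the two works; see Section~\ref{sec:comp}.}
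\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Method & Noise & Decay rate & Result\\
\midrule
\citet{armacki2026} & \sgd & bounded & $t/\log t$ & upper bound\\
Theorem~\ref{thm:sgd} & \sgd & sub-Gaussian, with density & $t$ & full LDP\\
\midrule
\citet{armacki2026} & \csgd & moment $p\in(1,2)$ & $t^{\frac{8p-8}{6p-4}}/\log t$ & upper bound\\
Theorem~\ref{thm:clip} & \csgd & tail index $\kappa>p$ & $t^{\frac{7p-6}{6p-4}}\log t$ & full LDP\\
\midrule
\citet{armacki2026} & \csgd & moment $p=2$ & $t/\log^2t$ & upper bound\\
Theorem~\ref{thm:clip} & \csgd & tail index $\kappa>2$ & $t\log\log t/\sqrt{\log t}$ & full LDP\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item For \sgd{} under light-tailed, state-dependent noise, we prove a full LDP for $F_t$ with decay rate $t$ and identify its rate function (Theorem~\ref{thm:sgd}). The noise may be bounded, so it need not be able to cancel the gradient everywhere. For noise with atoms, as in finite sums, the bounds match below an explicit level.

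\item For \csgd{} under heavy-tailed noise, we prove a full LDP with a different decay rate (Theorem~\ref{thm:clip}). The tails of the noise and the clipping threshold set the decay rate. The rate function depends only on the cost and on the set that the iterates can reach.

\item We evaluate the rate function in dimension one, for Gaussian noise, and for \csgd{} on convex costs (Corollary~\ref{cor:closed}). In these cases standing still is the cheapest way to fail. In dimension two, moving around a loop can be cheaper by any factor (Proposition~\ref{prop:loop}).
\end{itemize}

\subsection{Literature Review}

\paragraph{High-probability guarantees.} Finite-time bounds for non-convex costs are given by \citet{liu2023} for sub-Gaussian noise, and by \citet{cutkosky2021} and \citet{nguyen2023} for heavy-tailed noise. They hold uniformly over a problem class and do not identify the exponent of an instance.

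\paragraph{Large deviations guarantees.} The closest work on $F_t$ is that of \citet{armacki2026}. \citet{bajovic2023} treat the last iterate for strongly convex costs, with exact rates for quadratics. \Citet{vanparys2026} finds the minimax failure exponent for non-smooth convex costs under sub-Gaussian noise. Sample path large deviations for stochastic approximation, over a bounded interval of gradient flow time, are studied by \citet{dupuis1985} and \citet{hult2025}. \citet{azizian2024,azizian2025} use the same Hamiltonian as our Theorem~\ref{thm:sgd} to study the long-run distribution and the global convergence time of \sgd{} with a small constant step-size. The exponents in those works are of the order of the inverse step-size. Our event constrains the whole run, and its exponent is of larger order.

\paragraph{Small-noise diffusions and weak KAM theory.} The form of our rate function has a classical precedent. \citet{wentzell1975} showed that the principal Dirichlet eigenvalue of a non-degenerate diffusion with small noise is governed by a minimal average action, when all deterministic trajectories leave the domain; see \citet[Chapter 6]{freidlin2012}. \citet{bertini2023} study the joint long-time and small-noise limit for diffusions. Up to sign, the minimal average action is the critical value of \citet{mane1997}. Its descriptions by invariant measures and by test functions go back to \citet{mather1991} and \citet{contreras1998}. Our upper bound follows the occupation measure method of \citet{donsker1975}. The price of a clipped jump is the one that appears in the Fuk--Nagaev inequality for truncated sums \citep{nagaev1979}.

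\paragraph{Technical challenges and novelty.} Three difficulties are not covered by the theory of non-degenerate diffusions. First, bounded noise cannot produce arbitrary velocities, so an almost closed trajectory cannot simply be closed by a short segment. We show that a cheap trajectory spends a positive amount of time at velocities that leave room for corrections, and we steer only at those times. Second, under heavy tails the limiting Hamiltonian is infinite outside a ball, and optimal trajectories may move infinitely fast. Occupation measures do not see these fast parts, so we build them into the class of test functions. Third, $F_t$ is a running minimum, and a full LDP requires it to end near a prescribed value. We achieve this by releasing the control at a suitable stopping time.

\paragraph{Paper organization.} Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results, Section~\ref{sec:comp} compares them with earlier bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

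\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\KL$ for relative entropy, and $C_c^\infty$ for the smooth compactly supported functions on $\R^d$. A \emph{path} is a locally absolutely continuous map $\phi:[0,\infty)\to\R^d$. The Lebesgue measure of $S\subset\R$ is $|S|$, and $a_t\sim b_t$ means $a_t/b_t\to1$.

\section{Preliminaries}\label{sec:prelim}

We first describe the methods, and then the kind of limit theorem we prove.

\subsection{The Oracle Model and \sgd-based Methods}

Let $\xi,\xi_1,\xi_2,\ldots$ be independent samples from a law $P$. At step $k$ the oracle returns $g(x_k,\xi_k)$, where $g$ is measurable. This covers mini-batches from a finite dataset as well as streaming data. The update is
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\alpha_kY_k(x_k,\xi_k),\qquad
Y_k(x,\xi)=\min\Big\{1,\frac{\gamma_k}{\|g(x,\xi)\|}\Big\}\,g(x,\xi).
\end{equation}
Throughout, $\alpha_k=a(k+1)^{-\theta}$, with any $a>0$ and $\theta\in(0,1)$. For \sgd{} we set $\gamma_k=\infty$. For \csgd{}, the sequence $\gamma_k>0$ is non-decreasing, unbounded, and regularly varying with index $\theta'\in[0,\theta)$, that is, $\gamma_{\lfloor sk\rfloor}/\gamma_k\to s^{\theta'}$ for all $s>0$. All schedules of \citet{armacki2026} have this form.

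\subsection{Large Deviations Principle: a Background}

The sequence $F_t$ satisfies the \emph{full LDP}, with decay rate $n_t\to\infty$ and lower semi-continuous rate function $I:\R\to[0,\infty]$, if
\begin{align}
\limsup_{t\to\infty}n_t^{-1}\log\Prob(F_t\in B)&\le-\inf_{r\in B}I(r)&&\text{for all closed }B,\label{eq:upper}\\
\liminf_{t\to\infty}n_t^{-1}\log\Prob(F_t\in O)&\ge-I(r)&&\text{for all open }O\text{ and all }r\in O.\label{eq:lower}
\end{align}
Our rate functions are non-decreasing on $[0,\infty)$. The full LDP therefore gives
\[
\lim_{t\to\infty}n_t^{-1}\log\Prob(F_t>\epsilon)=-I(\epsilon)
\]
at every continuity point $\epsilon>0$ of $I$, hence for all but countably many thresholds.

\section{Main Results}\label{sec:main}

Subsection~\ref{sec:assump} gives the assumptions and defines the rate function. Subsections~\ref{sec:sgd} and~\ref{sec:clip} treat the two methods, and Subsection~\ref{sec:eval} evaluates the rate function.

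\subsection{Assumptions}\label{sec:assump}

\begin{assumption}\label{a:cost}
The initialization $x_1$ is deterministic, $f_\star:=\inf f>-\infty$, and $\E g(x,\xi)=\nabla f(x)$ for all $x$. For every $\xi$, the map $g(\cdot,\xi)$ is $L$-Lipschitz.
\end{assumption}

The last condition holds if each sample loss is $L$-smooth, or if $f$ is $L$-smooth and the noise is additive.

\begin{assumption}\label{a:inf}
At least one of the following holds.
\begin{enumerate}
\item[(a)] For each $r>0$, some bounded set almost surely contains every iterate $x_k$ with $F_k\ge r$.
\item[(b)] There are $\mu,R_0>0$ such that $\ip{\nabla f(x)}{x}\ge\mu\|x\|^2$ whenever $\|x\|\ge R_0$.
\end{enumerate}
\end{assumption}

Part (a) holds if $\nabla f$ vanishes at infinity, or if the iterates are uniformly bounded. Part (b) holds for any cost with bounded gradients once weight decay is added.

Let $z(x,\xi)=g(x,\xi)-\nabla f(x)$ be the noise, and let $\zeta=\sup_x\|z(x,\xi)\|$ be its envelope.

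\begin{assumption}[Light tails]\label{a:light}
For some $\sigma>0$, we have $\E\exp(\zeta^2/\sigma^2)\le e$.
\end{assumption}

\begin{assumption}[Heavy tails]\label{a:heavy}
There is a non-decreasing function $\Phi:(0,\infty)\to(0,\infty)$, with $\Phi(s)/s$ non-increasing and tending to zero, and with $\liminf_{s\to\infty}\Phi(s)/\log s>0$, such that for every non-empty open cone $\Gamma\subseteq\R^d$ both
\[
\Prob(\zeta>s)\qquad\text{and}\qquad\Prob\big(z(x_1,\xi)\in\Gamma,\ \|z(x_1,\xi)\|>s\big)
\]
are of the form $s^{-1}e^{-(1+o(1))\Phi(s)}$ as $s\to\infty$.
\end{assumption}

Assumption~\ref{a:light} includes uniformly bounded noise. An exact exponent under heavy tails needs a lower bound on the tails, which a moment condition does not give. For isotropic Student or stable noise of tail index $\kappa>1$, Assumption~\ref{a:heavy} holds with $\Phi(s)=(\kappa-1)\log(1+s)$. For isotropic Weibull tails $e^{-s^w}$, $0<w<1$, it holds with $\Phi(s)=s^w$.

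Bounded steps may be unable to reach all of $D_r:=\{x:\|\nabla f(x)\|^2\ge r\}$. The rate function has to take this into account.

\begin{definition}\label{def:rate}
For $r>0$, the \emph{reachable set} $\cR_r$ consists of the points $y$ such that, for every $\delta>0$,
\[
\Prob\big(\|x_k-y\|<\delta,\ F_k>r-\delta\big)>0\quad\text{for infinitely many }k.
\]
Given a Lagrangian $\cL:\R^d\times\R^d\to[0,\infty]$, set $I(r)=\infty$ for $r<0$, $I(0)=0$, and
\begin{equation}\label{eq:rate}
I(r)=\inf_{\text{paths }\phi\text{ in }\cR_r}\ \liminf_{T\to\infty}\frac1T\int_0^T\cL(\phi(s),\dot\phi(s))\,ds\qquad\text{for }r>0,
\end{equation}
with $\inf\emptyset=\infty$.
\end{definition}

The set $\cR_r$ is closed, is contained in $D_r$, and equals $\bigcap_{0<r'<r}\cR_{r'}$. It records only which runs are possible. Call a deterministic sequence \emph{feasible} if $y_1=x_1$ and each $(y_k-y_{k+1})/\alpha_k$ lies in the support of $Y_k(y_k,\xi)$. By independence and Lipschitz continuity, the iterates follow any finite feasible sequence to any accuracy with positive probability. Suppose, for example, that each $g(x,\xi)$ has full support and $x_1\in D_r$. For \sgd{} every sequence starting at $x_1$ is feasible, so $\cR_r=D_r$. For \csgd{}, since $\sum_k\alpha_k\gamma_k=\infty$, the set $\cR_r$ contains every point joined to $x_1$ by a rectifiable curve in $D_r$.

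\subsection{Full Large Deviations Principle for \sgd}\label{sec:sgd}

For \sgd{}, the Hamiltonian and the Lagrangian are
\begin{equation}\label{eq:Hsgd}
H(x,p)=\log\E e^{-\ip{p}{g(x,\xi)}},\qquad \cL(x,v)=\sup_{p\in\R^d}\{\ip pv-H(x,p)\}.
\end{equation}
Let $I_\star=-\log\sup\Prob(g(x,\xi)\in A)$. The supremum is over all $x$ and all hyperplanes $A$ such that $g(x,\xi)$ lies almost surely in one fixed closed half-space bounded by $A$, and $\sup\emptyset=0$. Thus $I_\star=\infty$ if each $g(x,\xi)$ has a density or has full support.

\begin{theorem}\label{thm:sgd}
Let Assumptions~\ref{a:cost}--\ref{a:light} hold, let the iterates be generated by \sgd{}, and let $I$ be given by \eqref{eq:rate} and \eqref{eq:Hsgd}. If $I_\star=\infty$, then $F_t$ satisfies the full LDP with decay rate $n_t=t$ and rate function $I$. In general, \eqref{eq:upper} holds, and \eqref{eq:lower} holds at every $r$ with $I(r)<I_\star$.
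\end{theorem}

\paragraph{On the step-size and the batch size.} For noise with full support, $I$ does not depend on $a$ or $\theta$. It depends on $x_1$ only through the constraint $r\le\|\nabla f(x_1)\|^2$. Averaging $B$ independent samples multiplies $\cL$, and hence $I$, by $B$. So neither the step-size nor the batch size changes the exponent per sample.

\paragraph{On finite sums.} Suppose batches of size $B$ are drawn with replacement from $N$ data points, and that at most $N'$ sample gradients ever lie on one supporting hyperplane of their convex hull. Then $I_\star\ge B\log(N/N')$. If the noise at some point is confined to a hyperplane, then $I_\star=0$ and we obtain only the upper bound.

\paragraph{On the condition at infinity.} Assumption~\ref{a:inf} cannot simply be dropped. Take $d=1$, the Huber cost with $f'(x)=1$ for $x\ge1$, standard Gaussian noise, $x_1=1$ and $\theta>1/2$. The first step lands beyond $3\sum_{k\le t}\alpha_k$ with probability $\exp(-O(t^{2-2\theta}))$. Since $\sum\alpha_k^2<\infty$, the iterates then remain above $1$ until time $t$ with probability tending to one. Hence $\Prob(F_t=1)=e^{-o(t)}$.

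\subsection{Full Large Deviations Principle Under Heavy-Tailed Noise}\label{sec:clip}

For \csgd{}, the conjugate pair is
\begin{equation}\label{eq:Hclip}
H(x,p)=\begin{cases}-\ip{p}{\nabla f(x)},&\|p\|\le1,\\+\infty,&\|p\|>1,\end{cases}
\qquad\cL(x,v)=\|v+\nabla f(x)\|.
\end{equation}

\begin{theorem}\label{thm:clip}
Let Assumptions~\ref{a:cost}, \ref{a:inf} and~\ref{a:heavy} hold, and let the iterates be generated by \csgd. Then $F_t$ satisfies the full LDP with decay rate
\[
n_t=\sum_{k=1}^t\frac{\Phi(\gamma_k)}{\gamma_k}
\]
and the rate function $I$ given by \eqref{eq:rate} and \eqref{eq:Hclip}.
\end{theorem}

\paragraph{On the decay rate.} The noise can add a drift $w$ by making a fraction $\|w\|/\gamma_k$ of the samples so large that they are clipped. This costs about $\|w\|\Phi(\gamma_k)/\gamma_k$ in relative entropy per step, which explains both $n_t$ and $\cL$. In particular $n_t=o(t)$, however slowly the threshold grows. The step-size does not enter $n_t$.

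\paragraph{On the rate function.} The Lagrangian contains no parameter of the noise. Following the gradient flow is free, and any additional displacement is charged by its length. Power-law and Weibull tails thus give the same rate function whenever they give the same reachable sets.

\subsection{Evaluating the Rate Function}\label{sec:eval}

The rate function has a dual description by Lyapunov functions. For \sgd{}, let $\cV_r=C_c^\infty$ and $h_V(x)=-H(x,\nabla V(x))$. For \csgd{}, let $\cV_r=\{V\in C_c^\infty:\|\nabla V\|<1\text{ on }\cR_r\}$ and $h_V(x)=\ip{\nabla V(x)}{\nabla f(x)}$. In both cases $h_V$ is continuous and compactly supported.

\begin{proposition}\label{prop:dual}
In the setting of either theorem, $I$ is lower semi-continuous, non-decreasing on $[0,\infty)$, and strictly positive on $(0,\infty)$. For $r>0$,
\begin{equation}\label{eq:dual}
I(r)=\inf_\nu J_r(\nu),\qquad J_r(\nu):=\sup_{V\in\cV_r}\int h_V\,d\nu,
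\end{equation}
where $\nu$ ranges over the probability measures on $\cR_r$.
\end{proposition}

Constant paths give $I(r)\le I_0(r):=\inf_{x\in\cR_r}\cL(x,0)$, the price of standing still. Equality holds in the following cases.

\begin{corollary}\label{cor:closed}
In the setting of the corresponding theorem, let $0<r\le\|\nabla f(x_1)\|^2$.
\begin{enumerate}
\item If $d=1$, then $I(r)=I_0(r)$ for both methods.
\item For \sgd{} with additive $\mathcal N(0,\Sigma)$ noise, $\Sigma\succ0$, and any cost satisfying Assumption~\ref{a:inf}(b), we have $I(r)=r/(2\lambda_{\max}(\Sigma))$.
\item For \csgd{} with a convex cost and noise of full support, we have $I(r)=\sqrt r$.
\end{enumerate}
\end{corollary}

In general, moving paths are needed.

\begin{proposition}\label{prop:loop}
For each of the two methods and every $\eta>0$, there is an instance in dimension two on which the full LDP above holds and $0<I(1)\le\eta I_0(1)<\infty$. For \sgd{}, the noise can be taken bounded.
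\end{proposition}

\section{Comparison with State-Of-The-Art}\label{sec:comp}

\paragraph{Results for \sgd.} Consider the hard instance of \citet{armacki2026} in dimension one: the Huber cost with threshold $G$, noise $\pm M$ with equal probabilities, $x_1=M\le G$, and $\alpha_k=1/(2\sqrt{k+1})$. For $0<\epsilon<M^2$, their results place $-\log\Prob(F_t>\epsilon)$ asymptotically between $\epsilon^2t/(24M^2G^2\log t)$ and $t\log2$. Here the iterates stay in $[-M,M]$ and $I_\star=\log2$. Also $\sqrt\epsilon\in\cR_\epsilon$, because the run can wait at $M$ and then descend in small steps. Theorem~\ref{thm:sgd} and Corollary~\ref{cor:closed} give the exact value
\[
\lim_{t\to\infty}-\frac1t\log\Prob(F_t>\epsilon)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s),\qquad s=\frac{\sqrt\epsilon}M.
\]

\paragraph{Results for \csgd.} \citet{armacki2026} use $\theta=p/(3p-2)$, with $\gamma_k=2G(k+1)^{(2-p)/(6p-4)}$ for $p<2$ and $\gamma_k=2G\sqrt{\log(k+1)}$ for $p=2$. For noise of tail index $\kappa>p$, Theorem~\ref{thm:clip} gives
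\[
n_t\sim\frac{(\kappa-1)(2-p)}{2G(7p-6)}\,t^{\frac{7p-6}{6p-4}}\log t\quad(p<2),\qquad
n_t\sim\frac{\kappa-1}{4G}\,\frac{t\log\log t}{\sqrt{\log t}}\quad(p=2).
\]
For $p<2$ this exceeds their decay rate by a power of $t$. As $p\downarrow1$, their power tends to $0$ and ours tends to $1/2$.

\paragraph{On the assumptions.} The two sets of assumptions overlap, and neither contains the other. We allow unbounded gradients for both methods, and unbounded noise for \sgd. We require Lipschitz stochastic gradients, a condition at infinity and, for \csgd{}, two-sided control of the tails. Our results are asymptotic for a fixed instance and do not say how large $t$ must be.

\section{Conclusion}\label{sec:conc}

We proved full large deviations principles for the best iterate of \sgd{} and of \csgd. In both, the rate function is the least average action of a trajectory that avoids approximate stationary points forever. The matching lower bound for degenerate noise remains open, as do extensions to momentum and to adaptive step-sizes.

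\appendix

\section{Introduction}

Appendix~\ref{app:tools} collects intermediate results, and Appendix~\ref{app:dual} proves Proposition~\ref{prop:dual}. Appendices~\ref{app:upper} and~\ref{app:lower} prove the upper and lower bounds of both theorems. Appendix~\ref{app:examples} proves the remaining statements.

We treat the two methods together. Let $\zeta_k$ be the envelope at $\xi_k$, let $Z_k=1+\min\{\zeta_k,\gamma_k\}$, and set
\[
(\beta_k,\hat Z_k)=(1,Z_k^2)\ \text{ for \sgd},\qquad(\beta_k,\hat Z_k)=(\Phi(\gamma_k)/\gamma_k,Z_k)\ \text{ for \csgd}.
\]
Then $n_t=\sum_{k\le t}\beta_k$. We write $\lambda_k=\beta_k/\alpha_k$, and put $I_\star=\infty$ for \csgd. Constants $C$ may depend on the instance and change between lines. Clipping is the projection onto a ball, so each $Y_k(\cdot,\xi)$ is $L$-Lipschitz. So is $\nabla f$.

\section{Intermediate Results}\label{app:tools}

Besides textbook facts, we use two published results. The first is the entropy formula for the Cram\'er transform \citep[Lemma 6.2.3]{dupuis1997}. The second is the stationary case of the superposition principle \citep[Theorem 3.4]{ambrosio2014}.

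\begin{proposition}\label{prop:entropy}
Let $\pi$ be a law on $\R^d$ whose log moment-generating function $\Lambda$ is finite everywhere. If $\Lambda^*(v)<\infty$, then some law $\pi'$ with mean $v$ has $\KL(\pi'\|\pi)=\Lambda^*(v)$.
\end{proposition}

\begin{proposition}\label{prop:super}
Let $\nu$ be a probability measure on $\R^d$, and let $b$ be a Borel vector field with
\begin{equation}\label{eq:closed}
\int\|b\|\,d\nu<\infty,\qquad\int\ip{\nabla V}{b}\,d\nu=0\quad\text{for all }V\in C_c^\infty.
\end{equation}
Then there is a random absolutely continuous curve $\phi:[0,1]\to\R^d$ such that $\dot\phi=b(\phi)$ almost everywhere and $\phi(s)$ has law $\nu$ for every $s$.
\end{proposition}

We start with elementary properties of the schedules and of the Lagrangian.

\begin{lemma}\label{lem:sched}
The following hold.
\begin{enumerate}
\item The sequence $\beta_k$ is non-increasing and $t\beta_t\le n_t\le Ct\beta_t$. Moreover, $\beta_k\le C_\eta\beta_t$ for $k\ge\eta t$, and $\lim_{\eta\downarrow0}\limsup_tn_{\lfloor\eta t\rfloor}/n_t=0$.
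\item We have $\lambda_k\to\infty$ and $\max_{k\le t}\lambda_k+\sum_{k\le t}|\lambda_{k+1}-\lambda_k|=o(n_t)$.
\item On windows $m\le k\le m'$ with $\sum_{k=m}^{m'-1}\alpha_k$ bounded, the ratios $k/m$, $\alpha_k/\alpha_m$ and $\beta_k/\beta_m$ tend to $1$ uniformly as $m\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is trivial for \sgd. For \csgd{}, the monotonicity of $\Phi(s)$ and $\Phi(s)/s$ gives $\beta_t\le\beta_k\le\beta_t\gamma_t/\gamma_k$ for $k\le t$. Karamata's theorem gives $\sum_{k\le\eta t}1/\gamma_k\sim\eta^{1-\theta'}t/((1-\theta')\gamma_t)$, and part 1 follows. Part 3 follows from the same inequalities and $m\alpha_m\to\infty$. For part 2, $\lambda_k\to\infty$ because $\alpha_k\to0$ and, for \csgd{}, $\alpha_k\gamma_k\to0$. Next, $(\lambda_{k+1}-\lambda_k)_+\le\beta_k(1/\alpha_{k+1}-1/\alpha_k)=o(\beta_k)$, so the positive variation is $o(n_t)$. The maximum and the negative variation exceed it by at most $\lambda_1$.
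\end{proof}

\begin{lemma}\label{lem:lagr}
The following hold.
\begin{enumerate}
\item Let $\phi$ be continuous and $u$ integrable on a bounded interval, with $\|\phi-y\|\le D$ there. Let $\bar u$ and $\bar c<\infty$ be the averages of $u$ and of $\cL(\phi,u)$. Then some $v$ satisfies $\|v-\bar u\|\le LD$ and $\cL(y,v)\le\bar c$.
\item If $\cL(x,v)<I_\star$, then $\cL(x,\cdot)$ is bounded in a neighbourhood of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both Hamiltonians satisfy $H(x,p)\le H(y,p)+L\|x-y\|\|p\|$. Averaging the inequality $\ip pu\le\cL(\phi,u)+H(\phi,p)$ gives $\ip p{\bar u}-H(y,p)-LD\|p\|\le\bar c$ for all $p$. The conjugate of a sum of two proper convex functions, one of them finite, is the infimal convolution of their conjugates, and the infimum is attained \citep[Theorem 16.4]{rockafellar1970}. Hence $\min_{\|v-\bar u\|\le LD}\cL(y,v)\le\bar c$.

Part 2 is clear for \csgd. For \sgd{}, suppose $v$ is not interior to the convex hull of the support of $-g(x,\xi)$. Then $\ip{p}{-g(x,\xi)-v}\le0$ almost surely for some $p\ne0$. Using $sp$ in \eqref{eq:Hsgd} and letting $s\to\infty$ gives $\cL(x,v)\ge-\log\Prob(\ip{p}{g(x,\xi)+v}=0)\ge I_\star$, a contradiction. So $v$ is interior. There are then $\rho>0$ and finitely many balls, each charged by the law of $-g(x,\xi)$, such that for every unit vector $p$ one of them lies in $\{w:\ip p{w-v}\ge\rho\}$. Therefore $H(x,p)\ge\ip pv+\rho\|p\|-C$ for all $p$, and $\cL(x,v+w)\le C$ for $\|w\|\le\rho$.
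\end{proof}

The next lemma links $H$ and $\cL$ to a single step. It is the only place where the tail estimates of Assumption~\ref{a:heavy} are used.

\begin{lemma}\label{lem:step}
For both methods there are $c_0,C>0$ such that $\log\E e^{c_0\beta_k\hat Z_k}\le C\beta_k$ for all $k$. For \csgd{} and $q<1$, the following also hold as $k\to\infty$, uniformly for $x$ and $v$ in bounded sets.
\begin{enumerate}
\item Uniformly in $\|p\|\le q$, we have $\log\E e^{-\beta_k\ip{p}{Y_k(x,\xi)}}\le\beta_k(H(x,p)+o(1))$.
\item There is a law $Q$ for $\xi$, equal to $P$ if $v=-\nabla f(x)$, such that
\[
\E_QY_k(x,\xi)=-v+o(1),\quad\E_Q\|Y_k(x,\xi)\|^2\le C\gamma_k,\quad\KL(Q\|P)\le\beta_k(\cL(x,v)+o(1)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For \sgd{}, the first claim follows from Assumption~\ref{a:light}. Consider \csgd{} and drop the index $k$. Let $G$ bound $\|\nabla f(x)\|$ on the given set, let $U=\min\{G+\zeta,\gamma\}$, and let $\varphi(u)=e^u-1-u$. Then
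\[
\beta^{-1}\E\varphi(q\beta U)=q\int_0^\gamma(e^{q\beta s}-1)\,\Prob(G+\zeta>s)\,ds.
\]
The integrand tends to zero pointwise, because $\beta\to0$. For $s\le\gamma$ we have $\beta s\le\Phi(s)$, so the integrand is at most $e^{q\Phi(s)}\Prob(G+\zeta>s)$. Since $\Phi(s-G)\sim\Phi(s)$, this function equals $s^{-1}e^{-(1-q+o(1))\Phi(s)}$ for large $s$. It is integrable, as $\liminf\Phi(s)/\log s>0$. By dominated convergence, $\E\varphi(q\beta U)=o(\beta)$.

Taking $G=0$ and $q=1/2$, and using $\E\zeta<\infty$, gives the first claim. For part 1, note that $\|Y\|\le U$, that $\|\E Y-\nabla f(x)\|\le\E(G+\zeta-\gamma)_+\to0$, and that $e^u\le1+u+\varphi(|u|)$.

For part 2, let $w=v+\nabla f(x)$. If $w=0$, take $Q=P$. Otherwise, cover the unit sphere by finitely many open cones of aperture at most $\delta$, and let $\Gamma$ be one that contains $-w$. Put
\[
A=\{z(x_1,\xi)\in\Gamma,\ \|z(x_1,\xi)\|>\gamma\},\qquad\pi=\|w\|/\gamma,\qquad Q=(1-\pi)P+\pi P(\cdot\mid A).
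\]
We have $g(x,\xi)=z(x_1,\xi)+O(1)$, so $Y/\gamma=-w/\|w\|+O(\delta)+o(1)$ on $A$. Hence $\E_QY=\nabla f(x)-w+O(\delta)+o(1)$. Also $\E_Q\|Y\|^2\le\gamma\E\|Y\|+\pi\gamma^2\le C\gamma$. Finally, $\gamma P(A)=e^{-(1+o(1))\Phi(\gamma)}$, so
\[
\KL(Q\|P)\le(\pi+P(A))\log\Big(1+\frac\pi{P(A)}\Big)\le(\|w\|+o(1))\frac{\Phi(\gamma)}\gamma.
\]
Letting $\delta\to0$ sufficiently slowly with $k$ completes the proof.
\end{proof}

We can now bound from below the probability of following a deterministic sequence.

\begin{lemma}\label{lem:shadow}
Fix $B,\omega>0$. Consider sequences $y_{k+1}=y_k+\alpha_kv_k$, $m\le k<m'$, for which $\sum\alpha_k$, $\max\|y_k\|$ and $\mathcal A:=\sum\alpha_k\cL(y_k,v_k)$ are at most $B$. For \csgd{}, require also $\max\|v_k\|\le B$. Uniformly over such sequences, as $m\to\infty$, the recursion \eqref{eq:update} started from $x_m=y_m$ satisfies
\[
\Prob\Big(\max_{m\le k\le m'}\|x_k-y_k\|\le\omega\Big)\ge\exp\big(-\lambda_m(\mathcal A+o(1))\big).
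\]
If $v_k=-\nabla f(y_k)$ for all $k$, the probability tends to one uniformly.
\end{lemma}

\begin{proof}
For \csgd{}, let $Q_k$ be the law given by Lemma~\ref{lem:step} for $(y_k,v_k)$. For \sgd{}, apply Proposition~\ref{prop:entropy} to $-g(y_k,\xi)$ and view the resulting density as a function of $\xi$. This gives $Q_k$ with $\E_{Q_k}g(y_k,\xi)=-v_k$ and $\KL(Q_k\|P)=\cL(y_k,v_k)$. The variational formula for relative entropy and Assumption~\ref{a:light} give $\E_{Q_k}\zeta^2\le\sigma^2(1+\cL(y_k,v_k))$.

Let $\mathbb Q$ be the product of the $Q_k$. By the Lipschitz property and Gronwall's inequality,
\[
\max_k\|x_k-y_k\|\le e^{LB}\max_{j\le m'}\Big\|\sum_{k=m}^{j-1}\alpha_k\big(Y_k(y_k,\xi_k)+v_k\big)\Big\|.
\]
Under $\mathbb Q$ the summands are independent, and the norms of their means add up to $o(1)$. Their variances add up to at most $2\sigma^2B\alpha_m$ for \sgd{}, and $CB\sup_{k\ge m}\alpha_k\gamma_k$ for \csgd. By Doob's inequality, the event $E$ in the statement has $\mathbb Q(E)\to1$. The data processing inequality gives
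\[
-\log\Prob(E)\le\frac{\log2+\sum_k\KL(Q_k\|P)}{\mathbb Q(E)}\le\lambda_m(\mathcal A+o(1)),
\]
where we used Lemma~\ref{lem:sched}. If $v_k=-\nabla f(y_k)$ for all $k$, then $Q_k=P$, which proves the last claim.
\end{proof}

Finally, we need a pathwise bound on the time spent far from the origin.

\begin{lemma}\label{lem:confine}
Under Assumption~\ref{a:inf}(b), we have $\sum_{k\le t}\min\{\|x_k\|,\gamma_k\}\le C\sum_{k\le t}Z_k$ for all $t$, with a deterministic constant $C$.
\end{lemma}

\begin{proof}
Write $u_k=\|x_k\|$, $\hat u_k=\min\{u_k,\gamma_k\}$, $g_k=g(x_k,\xi_k)$ and $Y_k=Y_k(x_k,\xi_k)$. Enlarge $R_0$ so that $\|\nabla f(x)\|\le2L\|x\|$ for $\|x\|\ge R_0$. In particular $\mu\le2L$.

Suppose $u_k\ge R_0$ and $\zeta_k\le\mu u_k/2$. Then $\ip{g_k}{x_k}\ge\mu u_k^2/2$ and $\mu u_k/2\le\|g_k\|\le3Lu_k$. Since $Y_k$ is a positive multiple of $g_k$,
\[
u_{k+1}\le u_k-\alpha_k\frac{\ip{Y_k}{x_k}}{u_k}+\frac{\alpha_k^2\|Y_k\|^2}{2u_k}\le u_k-\alpha_k\|Y_k\|\Big(\frac\mu{6L}-\frac{3L\alpha_k}2\Big).
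\]
In the remaining case $u_k\le R_0+2\zeta_k/\mu$, so both $\|Y_k\|$ and $\hat u_k$ are at most $CZ_k$. Hence, for some $c>0$ and all large $k$,
\begin{equation}\label{eq:drift}
u_{k+1}\le u_k-c\alpha_k\hat u_k+C\alpha_kZ_k.
\end{equation}
We claim that, for a small $\eta>0$ and all large $k$,
\begin{equation}\label{eq:memory}
u_k\le\hat u_k+C\sum_{\eta k\le j<k}\alpha_jZ_j.
\end{equation}
This is trivial if $u_k\le\gamma_k$, so assume $\hat u_k=\gamma_k<\infty$. If $u_j\le\gamma_j$ for some $j\in[\eta k,k)$, sum \eqref{eq:drift} from that $j$. Otherwise sum it from $\lceil\eta k\rceil$, and use
\[
u_{\lceil\eta k\rceil}\le u_1+\sum_{j<\eta k}\alpha_j\gamma_j\le c\sum_{\eta k\le j<k}\alpha_j\gamma_j.
\]
The last inequality holds for small $\eta$ and large $k$ by Karamata's theorem, because $\alpha_j\gamma_j$ has index $\theta'-\theta>-1$.

Now divide \eqref{eq:drift} by $\alpha_k$ and sum by parts from a large fixed $k_0$. Since $1/\alpha_k-1/\alpha_{k-1}\le C/(k\alpha_k)$,
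\[
c\sum_{k=k_0}^t\hat u_k\le\frac{u_{k_0}}{\alpha_{k_0}}+C\sum_{k=k_0}^t\frac{u_k}{k\alpha_k}+C\sum_{k=k_0}^tZ_k.
\]
Insert \eqref{eq:memory} in the middle term. As $k\alpha_k\to\infty$, the terms $\hat u_k$ are absorbed on the left if $k_0$ is large. Each $Z_j$ receives the weight $C\sum_{j<k\le j/\eta}\alpha_j/(k\alpha_k)\le C$. For the finitely many $k\le k_0$, the update gives $u_k\le C\sum_{j\le k}Z_j$ directly.
\end{proof}

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Let $\tilde I(r)=\inf_\nu J_r(\nu)$. We first record a moment bound. Under Assumption~\ref{a:inf}(a), the set $\cR_r$ is compact. Under (b), take $V_R(x)=\chi(\|x\|)\in C_c^\infty$, where $0\le\chi'\le1/2$, the derivative $\chi'$ vanishes outside $[R_0,R+1]$, and $\chi'=1/2$ on $[R_0+1,R]$. Then $V_R\in\cV_r$ and
\begin{equation}\label{eq:moment}
h_{V_R}(x)\ge\frac\mu2\|x\|\mathbf 1_{\{\|x\|\le R\}}-C,
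\end{equation}
with $C$ independent of $R$ and $r$. In both cases, therefore, $\int\|x\|\,d\nu\le C(1+J_r(\nu))$, where $C$ can be chosen uniformly for $r$ bounded away from zero.

The main step produces a cheap recurrent path.

\begin{lemma}\label{lem:path}
If $\tilde I(r)<c$, there is a path $\phi$ in $\cR_r$ such that, along integers $T\to\infty$,
\[
\lim\frac1T\int_0^T\cL(\phi,\dot\phi)\,ds<c,\qquad\liminf\|\phi(T)-\phi(0)\|=0.
\]
For \csgd{}, the path is locally Lipschitz.
\end{lemma}

\begin{proof}
Choose $\nu$ with $J:=J_r(\nu)<c$, and define the linear functional $\ell(\nabla V)=\int\ip{\nabla V}{\nabla f}\,d\nu$ for $V\in C_c^\infty$. We construct a probability measure $\nu'$ on $\cR_r$ and a field $b$ that satisfy \eqref{eq:closed} and
\begin{equation}\label{eq:cheap}
\int\cL(x,b(x))\,d\nu'<c.
\end{equation}

\emph{The case of \sgd.} Let $H_0(x,p)=\log\E e^{-\ip p{z(x,\xi)}}$. The noise is centered and sub-Gaussian, so $0\le H_0(x,p)\le C\|p\|^2$. On gradients, $\ell$ is dominated by the finite convex functional $p\mapsto J+\int H_0(x,p(x))\,d\nu$ on $L^2(\nu;\R^d)$. By the Hahn--Banach theorem, it has a linear extension to $L^2(\nu;\R^d)$ with the same bound. The extension is bounded on the unit ball, so it is represented by some $u\in L^2(\nu;\R^d)$. Thus
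\[
\int\big(\ip{p(x)}{u(x)}-H_0(x,p(x))\big)\,d\nu\le J\qquad\text{for all }p\in L^2(\nu;\R^d).
\]
Enumerate the rational vectors, starting from $0$, and let $p(x)$ maximize the integrand among the first $n$ of them. Monotone convergence gives $\int\cL(x,u-\nabla f)\,d\nu\le J$. Take $\nu'=\nu$ and $b=u-\nabla f$. This field is integrable by the moment bound, and \eqref{eq:closed} holds because $u$ represents $\ell$.

\emph{The case of \csgd.} By scaling, $\ell(\nabla V)\le J\sup_{\cR_r}\|\nabla V\|$. The Hahn--Banach and Riesz theorems give an $\R^d$-valued measure $\mathbf w$ on $\cR_r$, of total variation at most $J$, with $\ell(\nabla V)=\int\ip{\nabla V}{d\mathbf w}$. This measure may be singular with respect to $\nu$, which corresponds to infinitely fast motion. We slow it down. For $\eta>0$, set
\[
\nu'=\frac1N\Big(\nu+\frac{\eta\,|\mathbf w|}{1+\|\nabla f\|}\Big),\qquad b\,\nu'=\frac1N\big(\mathbf w-\nabla f\,\nu\big),
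\]
where $|\mathbf w|$ is the variation measure and $N\ge1$ normalizes $\nu'$. Then \eqref{eq:closed} holds, and $\|b+\nabla f\|\,\nu'\le(1+\eta)|\mathbf w|/N$. This gives \eqref{eq:cheap} for small $\eta$. It also shows that $b$ has a version with $\|b+\nabla f\|\le(1+1/\eta)(1+\|\nabla f\|)$ everywhere.

\emph{The path.} Apply Proposition~\ref{prop:super} to $(\nu',b)$. Both endpoints of the random curve have law $\nu'$. We may therefore concatenate such curves, drawing each one from its conditional law given its starting point. The resulting random path is stationary under integer shifts, and it lies in the closed set $\cR_r$ almost surely. By Birkhoff's theorem, its average action converges almost surely, to a limit whose mean is the integral in \eqref{eq:cheap}. By Poincar\'e's theorem, it is almost surely recurrent. Some realization thus has both properties. For \csgd{} it is locally Lipschitz, since $b$ is locally bounded.
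\end{proof}

\paragraph{The dual formula.} Lemma~\ref{lem:path} gives $I\le\tilde I$. Conversely, take a path in $\cR_r$ whose average action tends to $c<\infty$ along some $T_i\to\infty$. For $V\in\cV_r$ we have $\cL(\phi,\dot\phi)\ge\ip{\nabla V(\phi)}{\dot\phi}+h_V(\phi)$, so
\[
\int_0^Th_V(\phi)\,ds\le\int_0^T\cL(\phi,\dot\phi)\,ds+V(\phi(0))-V(\phi(T)).
\]
The occupation measures of $\phi$ on $[0,T_i]$ are tight. This is clear under (a). Under (b), use \eqref{eq:moment} and $V_R(\phi(0))-V_R(\phi(T))\le\|\phi(0)\|/2$, and let $R\to\infty$. Any limit point $\nu$ has $J_r(\nu)\le c$. This proves \eqref{eq:dual}.

\paragraph{Semi-continuity.} Monotonicity follows from \eqref{eq:rate}. Let $r_i\le r$ with $r_i\to r$, and let $\nu_i$ be measures on $\cR_{r_i}$ with $J_{r_i}(\nu_i)\to c<\infty$. By the moment bound, a subsequence converges to some $\nu$, which is carried by $\bigcap_i\cR_{r_i}=\cR_r$. Each $V\in\cV_r$ belongs to $\cV_{r_i}$ for large $i$. Indeed, for \csgd{} the compact set $\{\|\nabla V\|\ge1\}$ is disjoint from $\cR_r$, and hence from $\cR_{r_i}$ eventually. So $J_r(\nu)\le c$. This proves left-continuity, and thus lower semi-continuity. Taking $r_i=r$ shows that a finite infimum in \eqref{eq:dual} is attained.

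\paragraph{Positivity.} Suppose $J_r(\nu)=0$. Testing with $sV$ and letting $s\to0$ from both sides gives $\int\ip{\nabla V}{\nabla f}\,d\nu=0$ for all $V\in C_c^\infty$. By approximation, this holds for compactly supported $C^1$ functions. Under (a), take $V=f$ near $\cR_r$. Under (b), $f$ is coercive, and we take $V=-(R-f)_+^2$ with $R$ large. In either case the integral is positive, because $\|\nabla f\|^2\ge r$ on $\cR_r$. This contradiction proves $I(r)>0$. \qed

\section{Proof of Theorems~\ref{thm:sgd} and~\ref{thm:clip}: Upper Bound}\label{app:upper}

By considering the smallest non-negative point of a closed set, it suffices to prove
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}n_t^{-1}\log\Prob(F_t\ge r)\le-c\qquad\text{for all }r>0\text{ and }c<I(r).
\end{equation}
By Lemma~\ref{lem:step} and Markov's inequality, there is $M$ such that $\Prob(\sum_{k\le t}\beta_k\hat Z_k>Mn_t)\le e^{-cn_t}$. It remains to bound the probability of
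\[
A_t=\Big\{F_t\ge r,\ \sum_{k\le t}\beta_k\hat Z_k\le Mn_t\Big\}.
\]

\paragraph{Step 1: finitely many test functions suffice.} By Definition~\ref{def:rate} and a finite cover, every compact set $K$ disjoint from $\cR_r$ satisfies
\begin{equation}\label{eq:avoid}
\Prob(x_k\in K,\ F_k\ge r)=0\qquad\text{for all large }k.
\end{equation}
Take countably many such sets whose interiors cover the complement of $\cR_r$, and discard the corresponding null events. Under Assumption~\ref{a:inf}(a), discard its null event as well.

Let $\nu_t=n_t^{-1}\sum_{k\le t}\beta_k\delta_{x_k}$. There is a function $\varepsilon(R)\to0$ with $\limsup_t\sup_{A_t}\nu_t(\|x\|>R)\le\varepsilon(R)$. This is immediate under (a). Under (b), Lemmas~\ref{lem:sched} and~\ref{lem:confine} give $\sum_{k\le t}\min\{\|x_k\|,\gamma_k\}\le CMt$ on $A_t$. Hence, for every $\eta,R>0$ and all large $t$,
\[
\nu_t(\|x\|>R)\le n_{\lfloor\eta t\rfloor}/n_t+C_\eta M/R,
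\]
and the claim follows from Lemma~\ref{lem:sched}.

Let $\mathcal C$ be the compact set of probability measures on $\cR_r$ with $\nu(\|x\|>R)\le\varepsilon(R)$ for all $R$. For any $t_i\to\infty$ and any outcomes in $A_{t_i}$, the measures $\nu_{t_i}$ have a convergent subsequence. By \eqref{eq:avoid}, its limit lies in $\mathcal C$. By \eqref{eq:dual}, the open sets $\{\nu:\int h_V\,d\nu>c\}$, $V\in\cV_r$, cover $\mathcal C$. Choose a finite subcover. For all large $t$, on $A_t$ the measure $\nu_t$ lies in one of its sets. It thus suffices to show, for a fixed $V\in\cV_r$, that
\begin{equation}\label{eq:oneV}
\Prob\Big(A_t,\ \int h_V\,d\nu_t>c\Big)\le e^{-(c-o(1))n_t}.
\end{equation}

\paragraph{Step 2: a sum that nearly telescopes.} Write $Y_k=Y_k(x_k,\xi_k)$ and $m=\lceil\sqrt t\rceil$, so that $n_m=o(n_t)$. For large $k$,
\begin{equation}\label{eq:taylor}
\big|V(x_{k+1})-V(x_k)+\alpha_k\ip{\nabla V(x_k)}{Y_k}\big|\le C\alpha_k^2Z_k^2.
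\end{equation}
Indeed, the left side vanishes unless $x_k$ or $x_{k+1}$ lies in the support of $V$. In that case $\|Y_k\|\le\|\nabla f(x_k)\|+\zeta_k\le C+L\alpha_k\|Y_k\|+\zeta_k$. Together with $\|Y_k\|\le\gamma_k$, this gives $\|Y_k\|\le CZ_k$, and Taylor's formula applies.

Multiply \eqref{eq:taylor} by $\lambda_k$ and sum over $m\le k\le t$. Since $\lambda_k\alpha_k^2Z_k^2\le o(1)\beta_k\hat Z_k$, the errors add up to $o(n_t)$ on $A_t$. Summation by parts and Lemma~\ref{lem:sched} give $\sum\lambda_k(V(x_{k+1})-V(x_k))=o(n_t)$. Therefore, uniformly on $A_t$,
\begin{equation}\label{eq:tele}
\sum_{k=m}^t\beta_k\ip{\nabla V(x_k)}{Y_k}=o(n_t).
\end{equation}

\paragraph{Step 3: a supermartingale.} Let $p_k=\nabla V(x_k)\mathbf 1_{\{F_k\ge r\}}$, which is determined by $\xi_1,\ldots,\xi_{k-1}$ and vanishes when $x_k$ is outside a fixed bounded set. For \csgd{}, choose $q\in(0,1)$ such that $\{\|\nabla V\|\ge q\}$ is disjoint from $\cR_r$. By \eqref{eq:avoid}, $\|p_k\|\le q$ almost surely for large $k$. Successive conditioning, using \eqref{eq:Hsgd} for \sgd{} and Lemma~\ref{lem:step} for \csgd{}, gives
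\[
\E\exp\Big(-\sum_{k=m}^t\beta_k\big(\ip{p_k}{Y_k}+H(x_k,p_k)\big)\Big)\le e^{o(n_t)}.
\]
On $A_t$, by \eqref{eq:tele}, the exponent equals $n_t\int h_V\,d\nu_t+o(n_t)$. Markov's inequality yields \eqref{eq:oneV}, and hence \eqref{eq:goal}. \qed

\section{Proof of Theorems~\ref{thm:sgd} and~\ref{thm:clip}: Lower Bound}\label{app:lower}

The upper bound and the positivity of $I$ show that $F_t\to0$ in probability. This gives \eqref{eq:lower} at $r=0$. Now fix $r>0$, a number $c$ with $I(r)<c<I_\star$, and $\eta>0$ with $\ell:=\sqrt r-2L\eta>0$. It suffices to prove
\begin{equation}\label{eq:lowgoal}
\liminf_{t\to\infty}n_t^{-1}\log\Prob\big(|\sqrt{F_t}-\sqrt r|\le3L\eta\big)\ge-c.
\end{equation}

\paragraph{Step 1: a loop with room for corrections.} Take the path $\phi$ of Lemma~\ref{lem:path}. Its average action is below $I_\star$, so $\cL(\phi,\dot\phi)<I_\star$ on a set of times of positive measure. By Lemma~\ref{lem:lagr} and countable additivity, there are $\rho,T_0>0$ such that
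\[
S=\Big\{s\le T_0:\ \sup_{\|w\|\le\rho}\cL(\phi(s),\dot\phi(s)+w)\le1/\rho\Big\}
\]
has positive measure. (By lower semi-continuity the supremum may be taken over rational $w$, so $S$ is measurable.) Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
2\delta e^{L(T_0+1)}<\min\{\eta,\rho|S|\}.
\end{equation}
Then choose an integer $T>T_0+1$ with
\begin{equation}\label{eq:T}
\|\phi(T)-\phi(0)\|<\frac\delta2,\qquad\mathcal A_0:=\int_0^T\cL(\phi,\dot\phi)\,ds+\frac{T_0}\rho<cT.
\end{equation}
Let $K$ be the closed $2\eta$-neighbourhood of $\phi([0,T])$. It is compact, and $\|\nabla f\|\ge\ell$ on $K$.

\paragraph{Step 2: one lap.} For a large index $m$, put $\tau_k=\sum_{j=m}^{k-1}\alpha_j$, and let $m'$ be the last index with $\tau_{m'}\le T$. Let $\varepsilon_m\to0$ be the largest oscillation of $\phi$ on a subinterval of $[0,T]$ of length $\alpha_m$.

Given any $y_m$ within $\delta$ of $\phi(0)$, we define $y_{m+1},\ldots,y_{m'}$ recursively. Let $e_k=y_k-\phi(\tau_k)$, $D_k=\|e_k\|+\varepsilon_m$ and $S_k=S\cap[\tau_k,\tau_{k+1}]$. Choose $w_k$ opposite to $e_k$, with $\|w_k\|\le\rho$ and $|S_k|\|w_k\|=\min\{\|e_k\|,\rho|S_k|\}$. Apply Lemma~\ref{lem:lagr} on $[\tau_k,\tau_{k+1}]$, with $u=\dot\phi+w_k\mathbf 1_S$, $y=y_k$ and $D=D_k$. Call the resulting velocity $v_k$, and set $y_{k+1}=y_k+\alpha_kv_k$. Then $\sum\alpha_k\cL(y_k,v_k)\le\mathcal A_0$. Since $\|e_{k+1}-e_k-|S_k|w_k\|\le L\alpha_kD_k$, we also have
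\begin{equation}\label{eq:err}
D_{k+1}\le(1+L\alpha_k)D_k-\min\{\|e_k\|,\rho|S_k|\}.
\end{equation}

For large $m$ we have $D_m\le2\delta$, so $D_k<\eta$ while $\tau_k\le T_0+1$. Suppose that $\|e_k\|\ge\rho|S_k|$ whenever $\tau_k<T_0$. At the first index with $\tau_k\ge T_0$, \eqref{eq:err} would then give $D_k\le2\delta e^{L(T_0+1)}-\rho|S|$, which is negative by \eqref{eq:delta}. Hence $D_k\le\rho\alpha_m+\varepsilon_m$ at some index with $\tau_k<T_0$. From then on, $D_k\le e^{LT}(\rho\alpha_m+\varepsilon_m)=o(1)$.

Consequently, uniformly in $y_m$, we have $\|e_k\|\le\eta$ throughout, $\|y_{k+1}-y_k\|=o(1)$, and $\|y_{m'}-\phi(0)\|\le\delta/2+o(1)$. For \csgd{} the $v_k$ are bounded, because $\phi$ is Lipschitz on $[0,T]$.

Fix any $\omega\in(0,\delta/4]$. We have $\sum_{k=m}^{m'-1}\beta_k\sim T\lambda_m$. By Lemma~\ref{lem:shadow} and \eqref{eq:T}, for all large $m$ and every $x_m$ within $\delta$ of $\phi(0)$, the following event has probability at least $\exp(-c\sum_{k=m}^{m'-1}\beta_k)$: the iterates $x_m,\ldots,x_{m'}$ lie in $K$, their increments have norm at most $3\omega$, and $x_{m'}$ is again within $\delta$ of $\phi(0)$.

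\paragraph{Step 3: repeating the lap.} Since $\phi(0)\in\cR_r$, there is an index $m_0$, large enough for Step 2, such that
\[
\Prob\big(\|x_{m_0}-\phi(0)\|<\delta,\ \sqrt{F_{m_0}}\ge\ell\big)>0.
\]
This probability does not depend on $t$. Starting from $m_0$, concatenate laps using the Markov property. The lap that contains step $t$ ends at time $t+o(t)$, which adds $o(n_t)$ to the exponent. Therefore the event
\[
E_t=\big\{\sqrt{F_t}\ge\ell,\ \text{and }x_k\in K,\ \|x_{k+1}-x_k\|\le3\omega\text{ for }m_0\le k\le t\big\}
\]
has probability at least $e^{-(c+o(1))n_t}$.

\paragraph{Step 4: ending near $r$.} On $E_t$, the value of $F_t$ may be much larger than $r$. For $k\le t$, let $W_k$ be the value that $\sqrt{F_t}$ would take if the run were continued from $x_k$ by exact gradient descent, with the same step-sizes. Thus $W_k$ is determined by $x_1,\ldots,x_k$, and $W_t=\sqrt{F_t}$.

Put $B=1+2(\max_Kf-f_\star)/\ell^2$, and let $j$ be the last index with $\sum_{k=j}^{t-1}\alpha_k\ge B$. For large $t$ we have $j\ge m_0$ and $\alpha_j\le\min\{1,1/L\}$. On $E_t$, the descent inequality for gradient descent gives
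\[
W_j^2\le2(f(x_j)-f_\star)/B<\ell^2\le W_t^2.
\]
By Gronwall's inequality, on $E_t$ and for $j\le k<t$,
\[
|W_{k+1}-W_k|\le Le^{L(B+1)}\|x_{k+1}-x_k+\alpha_k\nabla f(x_k)\|\le Le^{L(B+1)}(3\omega+o(1)).
\]
Neither $K$ nor $B$ depends on $\omega$. We may thus choose $\omega$ so that the right side is at most $L\eta$ for large $t$.

Let $N$ be the first $k\in[j,t]$ with $x_k\in K$ and $W_k\in[\ell,\ell+L\eta]$, and let $N=\infty$ if there is none. This is a stopping time, and we have just shown that $N\le t$ on $E_t$. Condition on the run up to time $N\le t$. By the last claim of Lemma~\ref{lem:shadow}, for large $t$ the iterates stay within $\eta$ of the gradient descent continuation until time $t$, with probability at least $1/2$. In that case $|\sqrt{F_t}-W_N|\le L\eta$. Hence
\[
\Prob\big(|\sqrt{F_t}-\sqrt r|\le3L\eta\big)\ge\tfrac12\Prob(N\le t)\ge\tfrac12\Prob(E_t).
\]
This proves \eqref{eq:lowgoal}, and with it both theorems. \qed

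\section{Proofs of Corollary~\ref{cor:closed} and Proposition~\ref{prop:loop}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
\emph{Part 1.} Let $c>I(r)$, and take $(\nu',b)$ from the proof of Lemma~\ref{lem:path}. In dimension one, \eqref{eq:closed} says that the finite signed measure $b\nu'$ has zero derivative, so it vanishes. Then \eqref{eq:cheap} gives $I_0(r)<c$.

\emph{Part 2.} Write $\lambda=\lambda_{\max}(\Sigma)$. Along any path in $D_r$,
\[
\cL(\phi,\dot\phi)\ge\frac{\|\dot\phi+\nabla f(\phi)\|^2}{2\lambda}\ge\frac r{2\lambda}+\frac1\lambda\frac d{ds}f(\phi).
\]
Since $f$ is bounded below, $I(r)\ge r/(2\lambda)$. Let $u$ be a top unit eigenvector of $\Sigma$. By Assumption~\ref{a:inf}(b), the function $f(x)-\sqrt r\ip ux$ has a minimizer $y$. Then $\nabla f(y)=\sqrt r\,u$, so $y\in D_r=\cR_r$ and $\cL(y,0)=r/(2\lambda)$.

\emph{Part 3.} Since $f$ is bounded below, the gradient flow from $x_1$ reaches a first point with $\|\nabla f\|=\sqrt r$ in finite time. That point lies in $\cR_r$, so $I(r)\le\sqrt r$.

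For the converse, let $V(x)=\min_y\{f(y)+\sqrt r\|x-y\|\}$. This function is convex, bounded below and $\sqrt r$-Lipschitz. If $y$ attains the minimum at $x$, then $V(x+h)\le V(x)+f(y+h)-f(y)$ for all $h$. So $V$ is differentiable, with $\nabla V(x)=\nabla f(y)$. We claim that $\ip{\nabla V}{\nabla f}\ge r$ on $D_r$. This is clear if $y=x$. Otherwise $\nabla f(y)=\sqrt r(x-y)/\|x-y\|$, and monotonicity of $\nabla f$ gives $\ip{\nabla f(y)}{\nabla f(x)}\ge\|\nabla f(y)\|^2=r$. Thus, along any path in $D_r$,
\[
\sqrt r\,\|\dot\phi+\nabla f(\phi)\|\ge\frac d{ds}V(\phi)+r.
\]
Averaging gives $I(r)\ge\sqrt r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
Fix $\delta\in(0,1)$, and use polar coordinates $(\varrho,\vartheta)$. Choose smooth $2\pi$-periodic functions $A$ and $B$ as follows. Within one period, $B=0$ outside $[0,\delta]$, $B=1$ on $[\delta/3,2\delta/3]$, and $A'=-1$ outside $[\delta/3,2\delta/3]$. Let $f$ be smooth, equal to $A(\vartheta)+(\varrho-1)B(\vartheta)$ near the unit circle, and equal to $\|x\|^2/2$ outside a compact set. Assumption~\ref{a:inf}(b) holds. On the circle, $\|\nabla f\|^2=(A')^2+B^2\ge1$. Outside the arc $[0,\delta]$, the gradient flow runs along the circle at unit speed, at no cost. Let $x_1$ lie on the circle.

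For \csgd{}, take additive isotropic Student noise of tail index $\kappa>1$. The circle lies in $\cR_1$, and $I_0(1)=1$. Crossing the arc at speed $w$ costs $\delta+O(1/w)$. Repeating the loop and letting $w\to\infty$ gives $I(1)\le\delta/(2\pi-\delta)$.

For \sgd{}, let $G$ be the maximum of $\|\nabla f\|$ on the circle, and let $s(x)=\min\{\max\{\|\nabla f(x)\|,1\},G\}$. Take $z(x,\xi)=2s(x)\xi$, with $\xi$ uniform on the unit disc. This noise is bounded, is Lipschitz in $x$, and has a density. We have
\[
\cL(x,v)=\Lambda^*\Big(\frac{\|v+\nabla f(x)\|}{2s(x)}\Big),
\]
where $\Lambda^*$ is the Cram\'er transform of one coordinate of $\xi$. It is finite and increasing on $[0,1)$, and $I_0(1)=\Lambda^*(1/2)>0$. On the circle, every velocity of norm at most $1$ is feasible, so the circle lies in $\cR_1$. Crossing the arc at speed $1/2$ costs at most $2\delta\Lambda^*(3/4)$. Hence $I(1)\le\delta\Lambda^*(3/4)/\pi$.

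In both cases $I(1)>0$ by Proposition~\ref{prop:dual}, and $I(1)/I_0(1)\to0$ as $\delta\to0$.
\end{proof}

\end{document}
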